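# DPA without Smoothness: Optimal Weakly Convex Rates on Rings and the Cost of Small Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Primal Averaging (DPA) combines primal averaging with quasi-global momentum. Its existing guarantee requires smooth objectives and a momentum parameter below the spectral gap. We determine how far this guarantee extends without smoothness. We consider $n$ agents on a ring with heterogeneous $L$-weakly convex, $G$-Lipschitz objectives, subgradient variance $\sigma^2$, and initial gap $\Delta$. Take momentum $1-s$ with $s\ge1/n$, an interpolation coefficient $b\le1/2$, and suitable values of the other parameters. For sufficiently many iterations $T$, the mean squared gradient of the Moreau envelope is then $O(\sqrt{L\Delta V/T})$, where

$$V=\frac{G^2}{s}+bsn^2G^2+s^{1/3}G^{2/3}\sigma^{4/3}+\frac{\sigma^2}{n}.$$

For $L\Delta\le G^2$, we prove two lower bounds. If $s\ge\max\{11/n,\,G/(2G+\sigma)\}$ and the learning rate obeys a cap implied by the original analysis, no schedule with interpolation coefficients at least $b$ improves this rate by more than a factor $O((\log T)^{1/3})$. Moreover, tuning $s$ and $b$ gives $V\asymp G^2+G\sigma+\sigma^2/n$, which is optimal up to a constant among all zero-respecting methods on the ring.

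## 1 Introduction

Decentralized training replaces a parameter server by exchanges between neighboring agents. For smooth objectives, the resulting disagreement has a second-order effect on the error. Decentralized SGD therefore has the same leading term as centralized mini-batch SGD [3].

Ghaderyan and Werner [1] prove a guarantee of this kind for Decentralized Primal Averaging (DPA). The method adds two mechanisms to decentralized SGD: a quasi-global momentum buffer [2], and a slowly moving output sequence with its own gossip round. Their largest empirical gains occur on rings, with momentum $0.90$ or $0.95$. Their theorem, however, requires momentum below the spectral gap, and neither mechanism improves the order of its bound.

The problem changes when the objectives are nonsmooth. Agents at arbitrarily close points can then receive very different subgradients, so disagreement enters the leading term. This raises the question of whether the linear speedup of DPA survives, and whether its two mechanisms help.

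We answer this question on rings for weakly convex Lipschitz objectives. Primal averaging with the second gossip round removes the spectral gap from the leading term. Quasi-global momentum increases the distance over which noise is averaged. Together they make the unmodified algorithm optimal for large $T$.

### 1.1 Contributions

- We bound the error of DPA on a ring with explicit dependence on the momentum and the interpolation coefficient (Theorem 1). The bound uses constant coefficients and allows momentum up to $1-1/n$. The local objectives need not be similar.

- For $L\Delta\le G^2$, we prove lower bounds for DPA with a capped constant learning rate and arbitrary coefficient schedules (Theorem 2). Over the momentum range of Corollary 1, the rate in Theorem 1 is tight up to $(\log T)^{1/3}$.

- For $L\Delta\le G^2$ and large $T$, we show that tuned DPA is optimal up to a constant among zero-respecting methods (Corollary 2). Under the parameter conditions of [1], it can lose a polynomial factor in $n$ (Section 4).

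### 1.2 Related work

Davis and Drusvyatskiy [4] proved the $O(T^{-1/2})$ rate for the squared Moreau gradient of weakly convex functions. Mai and Johansson [5] obtained the same order with momentum, and Li and Pan [6] proved a matching centralized lower bound. For the decentralized subgradient method, Chen, Garcia and Shahrampour [7] obtained a bound whose leading term contains the inverse squared spectral gap. Recent last-iterate bounds for convex problems also have network-dependent leading constants [8]. Wan et al. [9] study general Lipschitz objectives under the different criterion of Goldstein stationarity.

For convex objectives, primal–dual methods with inner loops move the network out of the leading term [10, 11]. Tyurin and Richtárik [12] study stochastic methods that collect mini-batches along spanning trees. For identical smooth objectives on a line, they find three regimes analogous to those of $G^2+G\sigma+\sigma^2/n$. Their method for heterogeneous objectives waits for the whole network at each step. Theorem 3 carries their lower-bound argument over to weakly convex functions and serves as our benchmark. Our main results are that a single-loop gossip method reaches this benchmark on heterogeneous problems, and that its momentum controls how close it gets.

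Several proof ideas come from earlier work. Our hard function has the block architecture of [6], and its oracle erases gradients as in [13]. The averaging inequality in Lemma 6 is a weakly convex form of the online-to-batch arguments in [14, 15]. Slowly moving query points were used to reduce consensus error for smooth convex problems in [16]. Faster consensus under quasi-global momentum was observed experimentally in [2]. We also use a positive-real argument from control theory [17] and a contour shift in the style of [18].

## 2 Algorithm and setup

We consider $n$ agents that minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. A bar denotes an average over agents. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C>0$ denote absolute constants.

### 2.1 Decentralized Primal Averaging

Store the local variables as columns of $d\times n$ matrices. Let column $i$ of $\Gamma_k$ be the stochastic subgradient $g_i^k$ drawn at $z_i^k$. DPA [1] is the recursion

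$$
\begin{aligned}
Z_k&=b_{k+1}Y_k+(1-b_{k+1})X_k,\\
Y_{k+1}&=\bigl(Y_k-\eta(\beta_1U_k+\Gamma_k)\bigr)W,\\
U_{k+1}&=(1-\beta_2)U_k+\beta_2(Y_k-Y_{k+1})/\eta,\\
X_{k+1}&=\bigl((1-a_{k+1})X_k+a_{k+1}Y_{k+1}\bigr)W.
\end{aligned}
$$

Here $\eta>0$ and $\beta_1,\beta_2\in(0,1)$. The schedules $a_k,b_k\in[0,1]$ are deterministic and shared by all agents. We write

$$s=1-\beta_1,\qquad\tilde\eta=\eta/s.$$

### 2.2 Assumptions

**Assumption 1 (Weak convexity).** Each $f_i$ is $G$-Lipschitz, and $f_i+\frac L2\|\cdot\|^2$ is convex.

**Assumption 2 (Stochastic subgradients).** We have $g_i^k=h_i^k+\xi_i^k$, where $h_i^k\in\partial f_i(z_i^k)$ is the conditional mean given the past. Given the past, the noises $\xi_i^k$ are independent across agents and have second moment at most $\sigma^2$.

**Assumption 3 (Ring).** There are $n\ge4$ agents on a ring. The matrix $W$ gives weight $1/3$ to an agent and to each of its neighbors. Its spectral gap $\rho=\frac43\sin^2(\pi/n)$ lies in $[5/n^2,14/n^2]$.

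**Assumption 4 (Initialization).** We have $X_0=Y_0=U_0=0$ and $f(0)-\inf f\le\Delta$.

Stationarity is measured through the Moreau envelope

$$\varphi(x)=\min_u\{f(u)+L\|u-x\|^2\}.$$

The minimizer $\operatorname{prox}(x)$ is unique and $2$-Lipschitz in $x$, and $\nabla\varphi(x)=2L(x-\operatorname{prox}(x))$ [4, 7]. In particular, $\nabla\varphi$ is $6L$-Lipschitz. The counterpart of the criterion in [1] is

$$\mathrm{Err}_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\varphi(\bar x_k)\|^2.$$

**Remark 1 (The conditions of [1]).** Put $\delta=\rho(2-\rho)$ and $\alpha=1-\beta_2+\beta_1\beta_2(1-\rho)$. Proposition 2 of [1] requires $64\mathcal M\le\delta$, where

$$\mathcal M=\frac{32\beta_1^2\beta_2^2(1+\alpha^2)}{\delta(1-\alpha^2)^2}\ge\frac{16\beta_1^2}{\delta}.$$

The inequality uses $1-\alpha\le\beta_2$. The learning-rate condition of the same proposition implies $\eta\le\delta/(16L)$. Thus every parameter choice covered by [1] satisfies

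$$\beta_1\le\rho/16,\qquad\tilde\eta\le\rho/(4L).$$

## 3 Convergence analysis

The upper bound uses two ingredients. First, we express each agent's query point as a purely local primal average of an auxiliary sequence. Second, we bound the correlation between the subgradients and the disagreement of this sequence. On slowly mixing modes, the phase of the transfer function gives a much better bound than its magnitude.

The lower bounds use a function whose coordinates must be discovered in order. They then limit how quickly a discovery travels around the ring. Proofs are in Appendices A–C.

### 3.1 Guarantee for the output models

Define

$$V(s,b)=\frac{G^2}{s}+bsn^2G^2+s^{1/3}G^{2/3}\sigma^{4/3}+\frac{\sigma^2}{n}.$$

**Theorem 1 (Upper bound).** Suppose Assumptions 1–4 hold. Let $s\in[1/n,1)$ and $\beta_2\in[1/2,9/10]$. Use constant coefficients $a\in(0,n^{-4}]$ and $b\in(0,1/2]$. If $\tilde\eta\le a/(8L)$ and $T\ge1/a$, then

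$$\mathrm{Err}_T\lesssim\frac{\Delta}{\tilde\eta T}+L\tilde\eta\,V(s,b).$$

The same bound holds for $\frac1{nT}\sum_{k<T}\sum_i\mathbb E\|\nabla\varphi(x_i^k)\|^2$. In particular, $a=n^{-4}$ and $\tilde\eta=\min\{a/(8L),\sqrt{\Delta/(LV(s,b)T)}\}$ give

$$\mathrm{Err}_T\lesssim\sqrt{\frac{L\Delta V(s,b)}{T}}+\frac{n^4L\Delta}{T}.\tag{1}$$

### 3.2 Lower bounds

The lower bounds assume

$$L\Delta\le G^2,\qquad T\ge\frac{n^2(G^2+\sigma^2)}{L\Delta}.\tag{2}$$

An *instance* is a problem and an oracle satisfying Assumptions 1–4. It may depend on $T$ and on the algorithm's parameters, and its dimension is unrestricted.

**Theorem 2 (Lower bounds for DPA).** Suppose (2) holds. Fix $\beta_1,\beta_2\in(0,1)$ and arbitrary schedules $a_k,b_k$.

**(a)** If $\eta\le1/L$, there is an instance with identical local objectives such that

$$\min_{k\le T}\mathbb E\|\nabla\varphi(\bar x_k)\|^2\gtrsim\frac1{(\log T)^{1/3}}\sqrt{\frac{L\Delta\,s^{1/3}G^{2/3}\sigma^{4/3}}{T}}.$$

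**(b)** If $\tilde\eta\le\rho/(4L)$, $\beta_2s^2\ge4\rho$, and $b_k\ge b>0$ for all $k$, there is a convex noiseless instance such that

$$\min_{k\le T}\|\nabla\varphi(\bar x_k)\|^2\gtrsim\sqrt{\frac{L\Delta\,bsn^2G^2}{T}}.$$

Next, consider any method that uses one sample per agent and two communication rounds per iteration, with messages of any size. We call it *zero-respecting* if it obeys two rules:

1. A coordinate of a query at iteration $k$ is nonzero only if it was nonzero in a sample drawn at some iteration $k'<k$, within ring distance $2(k-k')$.
2. A coordinate of the output is nonzero only if it was nonzero in some sample.

DPA is zero-respecting, with any $x_i^k$ or $\bar x_k$, $k\le T$, as its output.

**Theorem 3 (Benchmark for the ring).** Suppose (2) holds. There is an instance with identical local objectives on which the output $x$ of every zero-respecting method after $T$ iterations satisfies

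$$\mathbb E\|\nabla\varphi(x)\|^2\gtrsim\sqrt{\frac{L\Delta V_*}{T}},\qquad V_*=G^2+G\sigma+\frac{\sigma^2}{n}.$$

### 3.3 Matching rates

**Corollary 1 (Rate of DPA).** Suppose (2) holds and $T\ge n^8$. Fix $\beta_2\in[1/2,9/10]$, $b\in(0,1/2]$, and

$$\max\{11/n,\;G/(2G+\sigma)\}\le s<1.$$

Let $\mathcal R$ be the infimum of the worst-case value of $\mathrm{Err}_T$ over all $\tilde\eta\le\rho/(4L)$ and all schedules with $b_k\ge b$. Then

$$\frac1{(\log T)^{1/3}}\sqrt{\frac{L\Delta V(s,b)}{T}}\lesssim\mathcal R\lesssim\sqrt{\frac{L\Delta V(s,b)}{T}}.$$

*Proof.* Since $V(s,b)\ge G^2\ge L\Delta$ and $T\ge n^8$, the first term in (1) dominates. For the lower bound, Theorem 3 accounts for $G^2/s+\sigma^2/n\lesssim V_*$. Theorem 2 accounts for the other two terms, because $\beta_2s^2\ge121/(2n^2)\ge4\rho$. ∎

**Corollary 2 (Optimality).** Suppose (2) holds and $T\ge n^8$. Choose

$$s=\max\{1/n,\;G/(2G+\sigma)\},\qquad\beta_2\in[1/2,9/10],\qquad b=n^{-2},$$

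with $a$ and $\tilde\eta$ as in (1). Then $\mathrm{Err}_T\lesssim\sqrt{L\Delta V_*/T}$ on every instance, matching Theorem 3.

*Proof.* We have $G^2/s\le2G^2+G\sigma$ and $bsn^2\le1$. Also,

$$s^{1/3}G^{2/3}\sigma^{4/3}=(G\sigma)^{2/3}(s\sigma^2)^{1/3}\le G\sigma+s\sigma^2,\tag{3}$$

and $s\sigma^2\le G\sigma+\sigma^2/n$. Hence $V(s,b)\lesssim V_*$, and the first term in (1) again dominates. ∎

## 4 Comparison of parameter regimes

The table lists the constant $V$ in the rate $\sqrt{L\Delta V/T}$. It assumes (2), $T\ge n^8$, $n\ge12$, $\beta_2\in[1/2,9/10]$, and the learning-rate cap of Remark 1. The last column gives the range of linear speedup, meaning $V\lesssim\sigma^2/n$.

| Parameters | Order of $V$ | Linear speedup |
|---|---|---|
| $\beta_1\le\rho/16$, fixed $b\le1/2$ | $n^2G^2+\sigma^2/n$ | $n\lesssim(\sigma/G)^{2/3}$ |
| $\beta_1\le\rho/16$, $b=n^{-2}$ | $G^2+G^{2/3}\sigma^{4/3}+\sigma^2/n$ | $n\lesssim(\sigma/G)^{2/3}$ |
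| As in Corollary 2 | $G^2+G\sigma+\sigma^2/n$ | $n\lesssim\sigma/G$ |

The first row is tight up to constants depending on $b$, since $G^{2/3}\sigma^{4/3}=(n^2G^2)^{1/3}(\sigma^2/n)^{2/3}$. The second is tight up to the logarithm in Corollary 1. The third is tight up to an absolute constant.

For $\sigma=0$, the first row loses a factor of order $n$ in the error. For $\sigma=nG$, every parameter choice covered by [1] loses a factor of at least $c\,n^{1/6}/(\log T)^{1/3}$, whatever its schedules. In the nonsmooth setting, the momentum condition of [1] therefore limits the performance of the algorithm itself.

**Remark 2 (Scope).** The hard instances are nonsmooth, so they do not contradict [1]. Because of its logarithm, Theorem 2(a) separates the last two rows at horizons polynomial in $n$, but not as $T\to\infty$ with everything else fixed. We do not claim that the term $n^4L\Delta/T$ is sharp, or that $G^2/s$ is necessary for very small $s$.

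## 5 Conclusion

We studied DPA on rings with weakly convex Lipschitz objectives. For $L\Delta\le G^2$ and large $T$, tuned DPA attains the best rate available to zero-respecting methods. Its two mechanisms control separate terms of the rate, and our lower bounds show that both terms are real. Open questions include removing the logarithm in Theorem 2(a), reducing the lower-order term, and treating other graphs and the one-round variant DPA-1G.

## A Algorithm details and additional notation

### A.1 Modes and filters

The eigenvalues of $W$ are $\lambda_j=\lambda(2\pi j/n)$ for $0\le j<n$, where

$$\lambda(\omega)=\frac{1+2\cos\omega}{3}\in[-1/3,1].$$

Write $\mu=1-\lambda$. Then $\mu_j\ge5\min\{j,n-j\}^2/n^2$, and $|\lambda_j|\le1-\rho$ for $j\ne0$.

Choose a real orthonormal eigenbasis $\mathbf v_j$ with $\mathbf v_0=\mathbf 1/\sqrt n$. Mode $j$ of a matrix $X$ is $x^{(j)}=X\mathbf v_j/\sqrt n$. Mode $0$ is the network average, and

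$$\frac1n\sum_i\langle x_i,y_i\rangle=\sum_j\langle x^{(j)},y^{(j)}\rangle.$$

Thus $\sum_j\|h_k^{(j)}\|^2\le G^2$. Each $\xi^{(j)}$ is a martingale difference sequence with variance at most $\sigma^2/n$.

We identify a sequence with its generating function in $q$. A *stable filter* is a real rational function $P(q)$ with no pole in the closed unit disc. Let $\|P\|_\infty$ and $\|P\|_2$ be the maximum and the root mean square of $|P|$ on the unit circle. For every sequence $v$ and every $K\ge1$:

- **(F1)** $\sum_{k<K}\|(Pv)_k\|^2\le\|P\|_\infty^2\sum_{k<K}\|v_k\|^2$.
- **(F2)** If $\operatorname{Re}P\ge-\chi$ on the unit circle, then $\sum_{k<K}\langle v_k,(Pv)_k\rangle\ge-\chi\sum_{k<K}\|v_k\|^2$.
- **(F3)** $\mathbb E\|(P\xi^{(j)})_k\|^2\le\|P\|_2^2\,\sigma^2/n$.

The first two facts follow by truncating $v$ at time $K$ and applying Parseval's identity. The third follows from orthogonality of martingale differences.

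### A.2 Transfer function of the optimization sequence

Let $\Pi(q)=1-(1-\beta_2)q$. In a mode with eigenvalue $\lambda$, the updates read

$$y=\lambda q(y-\eta\beta_1u-\eta g),\qquad\eta\Pi u=-\beta_2(1-q)y.$$

Eliminating $u$ gives

$$y=-\tilde\eta H_\lambda g,\qquad H_\lambda=\frac{s\lambda q\,\Pi}{D_\lambda},\qquad D_\lambda=(1-\lambda q)\Pi-\lambda\beta_1\beta_2q(1-q).\tag{4}$$

Comparing coefficients shows that

$$4D_\lambda=D_+(1+q)^2+2\gamma(1-q^2)+D_-(1-q)^2,\tag{5}$$

where

$$
\begin{aligned}
D_+&=\beta_2\mu,\\
\gamma&=1-\lambda(1-s\beta_2)\ge\max\{s\beta_2,\,3\mu/4\},\\
D_-&=(1+\lambda)(2-\beta_2)+2\lambda\beta_1\beta_2\ge\tfrac23\bigl(2(1-\beta_2)+s\beta_2\bigr)\ge\tfrac23s.
\end{aligned}
$$

For the network average, (4) simplifies to

$$H_1=\frac q{1-q}-\frac{\beta_1q}{1-(1-s\beta_2)q}.\tag{6}$$

**Lemma 1.** Let $\beta_1,\beta_2\in(0,1)$, $\lambda\in[-1/3,1]$ and $|q|<1$. Put $\varrho=1-|q|^2$ and $\Omega=\beta_2|1+q|+|1-q|$. Then

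$$|D_\lambda(q)|\ge\frac{\Omega}{16}\bigl(\sqrt{s\mu\varrho}+s\varrho\bigr),\qquad|\Pi(q)|\le\Omega,\qquad|\partial_\lambda D_\lambda(q)|\le2\Omega.$$

*Proof.* Put $A=|1+q|$ and $B=|1-q|$. Divide (5) by $1-q^2$, take real parts, and multiply by $AB$. This gives

$$4|D_\lambda|\ge D_+\varrho\frac AB+2\gamma AB+D_-\varrho\frac BA.$$

By the arithmetic–geometric mean inequality, the right side is at least

$$2A\sqrt{\gamma D_+\varrho}+2B\sqrt{\gamma D_-\varrho}\ge\Omega\sqrt{s\mu\varrho}.$$

Since $B\ge\varrho/2$ and $A\le2$, it is also at least $\Omega s\varrho/3$. Together these give the first claim. The others follow from $2\Pi=\beta_2(1+q)+(2-\beta_2)(1-q)$ and (4). ∎

## B Proof of Theorem 1

Throughout this appendix, the hypotheses of Theorem 1 hold and $V=V(s,b)$.

### B.1 Step 1: bounds for one mode

**Lemma 2.** For $\mu>0$, the filter $H_\lambda$ is stable, and

$$\|H_\lambda\|_\infty\lesssim\frac1s+\frac s\mu,\qquad\|H_\lambda\|_2^2\lesssim\frac s\mu.$$

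If $0<\mu\le s^2/2$, then $H_\lambda=H^0+H^1$, where

$$H^0=\frac{rq}{1-rq}\ \text{ for some }r\in(0,1),\qquad\|H^1\|_\infty\lesssim\frac1s,\qquad\|H^1\|_2^2\lesssim\frac1s.$$

*Proof.* Our range of $\beta_2$ gives $D_+\asymp\mu$, $D_-\asymp1$ and $\gamma\ge s/2$. Let $q=e^{-\mathrm i\omega}$ with $\omega\in[0,\pi]$, and put $t=\sin(\omega/2)$. By (5),

$$|D_\lambda|^2=\bigl(D_+(1-t^2)-D_-t^2\bigr)^2+\gamma^2\sin^2\omega.\tag{7}$$

The sum of $D_+(1-t^2)$ and $D_-t^2$ is $\gtrsim\mu$. If they differ by a factor of at least two, then $|D_\lambda|\gtrsim\mu$. Otherwise $\tan^2(\omega/2)\asymp\mu$, so $|D_\lambda|\ge\gamma\sin\omega\gtrsim s\sqrt\mu$. With Lemma 1, this proves stability. It also gives $|H_\lambda|\lesssim s/\mu+1/\sqrt\mu\lesssim s/\mu+1/s$.

The variance formula for a stable second-order autoregression [19, Chapter 3] reads, in our notation,

$$\|1/D_\lambda\|_2^2=\frac{2-\gamma}{\gamma D_+D_-}.$$

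This is $\lesssim1/(s\mu)$, which proves the second bound.

Now let $\mu\le s^2/2$. Put $\nu=\mu/\lambda$ and $r=s/(s+\nu)$, so that $H^0=sq/(\nu+s(1-q))$. The identity

$$D_\lambda=\lambda\bigl[\Pi\,(\nu+s(1-q))+\beta_1(1-q)^2\bigr]$$

gives

$$H^1=-\frac{s\lambda\beta_1q(1-q)^2}{D_\lambda\,(\nu+s(1-q))}.$$

Since $|\nu+s(1-q)|\ge s|1-q|=2st$, we have $|H^1|\le2t/|D_\lambda|$.

In this range, $D_-\ge1$ and $D_+\le s^2/2$. Thus (7) gives:

- $|D_\lambda|\ge t^2/2$ if $t\ge s$;
- $|D_\lambda|\ge st/2$ if $t^2\le3/4$;
- $|D_\lambda|\ge1/4$ if $t^2>3/4$.

Hence $|H^1|\le8/\max\{s,t\}$, which implies both bounds on $H^1$. ∎

With constant coefficients, the remaining updates give $z=A_\lambda y$ in each mode, where

$$A_\lambda=b+\frac{(1-b)a\lambda}{1-(1-a)\lambda q}.$$

We have $\|A_1\|_\infty\le1$. For $j\ne0$, we have $\|A_{\lambda_j}\|_\infty\le b+a/\rho\le b+n^{-2}$.

**Lemma 3.** The filter $\Lambda_\lambda=A_\lambda/A_1$ is stable, and $\|\Lambda_\lambda\|_\infty\le\sqrt2$. If $0<\mu\le s^2/2$, then $\operatorname{Re}(\Lambda_\lambda H^0)\ge-\sqrt2$ on the unit circle.

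*Proof.* On the closed disc, $\operatorname{Re}(A_1-b)\ge0$, so $A_1$ has no zero there.

For $|q|=1$ and $\lambda\neq0$, we have $|1/\lambda-(1-a)q|\ge|1-(1-a)q|$. For $\lambda>0$, this follows by comparing real parts. For $\lambda\in[-1/3,0)$, the left side is at least $2$. Therefore

$$|A_\lambda|\le b+|A_1-b|\le\sqrt2\,|A_1|,$$

and this also holds for $\lambda=0$.

Let $\lambda>0$ and $q=e^{-\mathrm i\omega}$ with $\omega\in[0,\pi]$. Write $1/\lambda-(1-a)q=u+\mathrm iv$. Here $u>0$, and $v\ge0$ does not depend on $\lambda$. With $a'=(1-b)a$,

$$-\arg A_\lambda=\arctan\frac{a'v}{b(u^2+v^2)+a'u}.$$

The right side is nonincreasing in $u$, so $\arg\Lambda_\lambda\in[0,\pi/2]$. The argument of $1/(1-rq)$ lies in $[-\pi/2,0]$. Hence $\Lambda_\lambda/(1-rq)$ has nonnegative real part. Since $\Lambda_\lambda H^0=\Lambda_\lambda/(1-rq)-\Lambda_\lambda$, the claim follows. Conjugation covers negative $\omega$. ∎

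### B.2 Step 2: auxiliary iterates and consensus error

As in [1, Lemma 3], define

$$\hat y_0=0,\qquad\hat y_{k+1}=\hat y_k-\tilde\eta\bar g_k.$$

Put $\kappa=a+b-ab\in[a,3/4]$. For each agent, define $w_i^k$ and $m_i^k$ by

$$m_i^0=0,\qquad z_i^k=\kappa w_i^k+(1-\kappa)m_i^k,\qquad m_i^{k+1}=(1-a)m_i^k+aw_i^k.$$

Then $m=\Theta w$ with $\Theta=aq/(1-(1-a)q)$. Since $\kappa+(1-\kappa)\Theta=A_1$, we have $z=A_1w$. Consequently,

$$w^{(j)}=\Lambda_{\lambda_j}y^{(j)},\qquad\bar w=\bar y.$$

For a horizon $K$, write

$$\langle v,v'\rangle_K=\frac1{nK}\sum_{k<K}\sum_i\mathbb E\langle v_i^k,v_i'^k\rangle,\qquad\|v\|_K^2=\langle v,v\rangle_K.$$

A sequence without an agent index is regarded as copied to all agents. Note that $\|h\|_K\le G$.

**Lemma 4.** For every $K\ge1$,

$$G\|z-\bar z\|_K+G\|\bar y-\hat y\|_K\lesssim\tilde\eta V,\qquad\|y-\hat y\|_K^2+\|w-\hat y\|_K^2\lesssim\frac{\tilde\eta^2V}{a}.$$

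*Proof.* We have $1/s\le sn^2$ and $\sum_{j\ne0}1/\mu_j\lesssim n^2$. Lemma 2, (F1) and (F3) therefore give

$$\|y-\bar y\|_K^2\lesssim\tilde\eta^2sn^2\Bigl(sn^2G^2+\frac{\sigma^2}n\Bigr).\tag{8}$$

It follows that

$$G\|z-\bar z\|_K\lesssim(b+n^{-2})\,\tilde\eta\Bigl(sn^2G^2+\frac{\sigma^2}n\Bigr)\lesssim\tilde\eta V.$$

By (6), (F1) and (F3),

$$\|\bar y-\hat y\|_K^2\lesssim\tilde\eta^2\Bigl(\frac{G^2}{s^2}+\frac{\sigma^2}{ns}\Bigr)\le\frac{\tilde\eta^2V}{s}.\tag{9}$$

Since $G^2/s\le V$, the first claim follows. Both (8) and (9) are $\lesssim\tilde\eta^2n^4V\le\tilde\eta^2V/a$. Lemma 3 gives $\|w-\bar y\|_K^2\le2\|y-\bar y\|_K^2$, which completes the second claim. ∎

The next lemma is the central estimate. Applying Cauchy–Schwarz to (8) instead would leave a term $sn^2G^2$ without the factor $b$.

**Lemma 5.** For every $K\ge1$, we have $\langle h,w-\hat y\rangle_K\le C\tilde\eta V$.

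*Proof.* Mode $0$ contributes at most $G\|\bar y-\hat y\|_K\lesssim\tilde\eta V$.

Fix $j\ne0$ and omit the mode index from sequences and filters. Let $E_j=\frac1K\sum_{k<K}\mathbb E\|h_k\|^2$, so that $\sum_{j\ne0}E_j\le G^2$. The mode contributes $\tilde\eta S_j$, where

$$S_j=-\frac1K\sum_{k<K}\mathbb E\langle h_k,(\Lambda Hg)_k\rangle.$$

We bound $S_j$ in two ways.

*First bound.* We have $\operatorname{Re}(\Lambda H)\ge-C/s$. For $\mu_j>s^2/2$, this follows from the bound on $\|H\|_\infty$. For $\mu_j\le s^2/2$, it follows from the decomposition in Lemma 2 and from Lemma 3.

Split $g=h+\xi$. Apply (F2) to the first part, and Cauchy–Schwarz with (F3) to the second. For every $\tau\ge1/s$, we obtain

$$S_j\le C\Bigl(\frac{E_j}s+\sqrt{E_j\,\frac{s}{\mu_j}\,\frac{\sigma^2}n}\Bigr)\le C\Bigl(\tau E_j+\frac{\sigma^2}{n}\,\frac{s}{\tau\mu_j}\Bigr).\tag{10}$$

*Second bound.* Suppose $\mu_j\le s^2/2$. The filter $\Lambda H^0$ has no constant term, so $(\Lambda H^0g)_k$ is determined before sampling at iteration $k$. We may therefore replace $h_k$ by $g_k$ in its expected inner product with this vector. By (F2) and Lemma 3, this part of $S_j$ is at most $\sqrt2(E_j+\sigma^2/n)$.

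By (F1) and (F3), the part with $H^1$ is at most $C\sqrt{E_j}\sqrt{E_j/s^2+\sigma^2/(ns)}$. Hence

$$S_j\le C\Bigl(\frac{E_j}s+\frac{\sigma^2}n\Bigr).\tag{11}$$

*Summation.* If $\mu_j>s^2/2$, then $s/(\tau\mu_j)\le2$. Thus (10) and (11) give, for all $j\ne0$,

$$S_j\le C\Bigl(\tau E_j+\frac{\sigma^2}n\min\Bigl\{1,\frac s{\tau\mu_j}\Bigr\}\Bigr).$$

Moreover,

$$\sum_{j\ne0}\min\Bigl\{1,\frac s{\tau\mu_j}\Bigr\}\le2\int_0^\infty\min\Bigl\{1,\frac{sn^2}{\tau x^2}\Bigr\}\,dx=4n\sqrt{s/\tau}.$$

Therefore $\sum_{j\ne0}S_j\le C(\tau G^2+\sigma^2\sqrt{s/\tau})$. Choosing $\tau=\max\{1/s,\;s^{1/3}(\sigma/G)^{4/3}\}$ bounds this by $CV$. ∎

### B.3 Step 3: the lag of primal averaging

Continue the recursion until time $2T$, and put

$$\mathcal B=\frac{\Delta}{L\tilde\eta T}+\tilde\eta V.$$

**Lemma 6.** There is $K\in[T,2T)$ such that

$$-\langle h,w-z\rangle_K\le C\mathcal B,\qquad L\|w-z\|_K^2\le C\mathcal B.$$

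*Proof.* We have $m_i^{k+1}=m_i^k+(a/\kappa)(z_i^k-m_i^k)$ with $a/\kappa\le1$. This filter has gain one, so $\|m-\bar m\|_{2T}\le\|z-\bar z\|_{2T}$. By Lemma 4 and averaging over $K$, some $K\in[T,2T)$ satisfies

$$\frac Gn\sum_i\mathbb E\|m_i^K-\bar m_K\|\lesssim\tilde\eta V.\tag{12}$$

Fix this $K$. For one agent and one iteration, write $m^+$ for the next value of $m$. Weak convexity gives

$$
\begin{aligned}
\langle h,z-m\rangle&\ge f_i(z)-f_i(m)-\tfrac L2\|z-m\|^2,\\
f_i(z)-f_i(m)&\ge\tfrac\kappa a\bigl(f_i(m^+)-f_i(m)\bigr)-\tfrac L2\|z-m\|^2.
\end{aligned}
$$

Since $z-m=\kappa(w-m)$, these imply

$$\langle h,w-m\rangle\ge\frac{f_i(m^+)-f_i(m)}a-L\|w-m\|^2.$$

Average over agents and sum over iterations. Lipschitz continuity and (12) bound the endpoint term. Using $aK\ge1$ and $1/a\le1/(8L\tilde\eta)$, we obtain

$$-\langle h,w-m\rangle_K\le\frac{\Delta+C\tilde\eta V}{aK}+L\|w-m\|_K^2\le C\mathcal B+L\|w-m\|_K^2.\tag{13}$$

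It remains to bound the last term. Define $e=(1-\Theta)\hat y$, that is,

$$e_0=0,\qquad e_{k+1}=(1-a)e_k-\tilde\eta\bar g_k.$$

Then $w-m=e+(1-\Theta)(w-\hat y)$. Since $\|1-\Theta\|_\infty\le2$ and $L\tilde\eta\le a/8$, Lemma 4 gives

$$L\|w-m\|_K^2\le2L\|e\|_K^2+C\tilde\eta V.\tag{14}$$

Next, $(1-\kappa)(1-\Theta)=1-A_1$ and $A_1(w-\hat y)=(z-\bar z)+A_1(\bar y-\hat y)$. Hence

$$(1-\kappa)(w-m-e)=(w-\hat y)-(z-\bar z)-A_1(\bar y-\hat y).$$

Take the inner product with $h$. Lemmas 4 and 5 bound the right side above by $C\tilde\eta V$. With $1-\kappa\ge1/4$, (13) and (14), this yields

$$-\langle h,e\rangle_K\le C\mathcal B+2L\|e\|_K^2.$$

Finally, $\mathbb E\|\bar g_k\|^2\le G^2+\sigma^2/n\le V$. Squaring the recursion for $e$ and summing gives

$$a\|e\|_K^2\le-2(1-a)\tilde\eta\langle h,e\rangle_K+\tilde\eta^2V\le C\tilde\eta\mathcal B+4L\tilde\eta\|e\|_K^2.$$

Since $4L\tilde\eta\le a/2$, we get $L\|e\|_K^2\lesssim\mathcal B$. Both claims now follow from (13), (14) and $w-z=(1-\kappa)(w-m)$. ∎

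### B.4 Step 4: descent

Take $K$ from Lemma 6, and let $p_k=\operatorname{prox}(\hat y_k)$. Using $p_k$ in the definition of $\varphi(\hat y_{k+1})$ gives

$$\mathbb E\varphi(\hat y_{k+1})\le\mathbb E\varphi(\hat y_k)-2L\tilde\eta\,\mathbb E\langle\bar h_k,\hat y_k-p_k\rangle+L\tilde\eta^2V.$$

Since $\varphi(0)-\inf\varphi\le\Delta$, summation gives $\langle h,\hat y-p\rangle_K\le\mathcal B/2$. Writing $z-\hat y=(w-\hat y)-(w-z)$ and using Lemmas 4–6, we obtain

$$\langle h,z-p\rangle_K\le C\mathcal B,\qquad L\|z-\hat y\|_K^2\le C\mathcal B.\tag{15}$$

Fix an iteration and let $\delta^2=\frac1n\sum_i\|z_i-\bar z\|^2$. Then

$$
\begin{aligned}
\frac1n\sum_i\langle h_i,z_i-p\rangle
&\ge f(\bar z)-f(p)-\frac L2\|\bar z-p\|^2-G\delta-\frac L2\delta^2\\
&\ge L\|p-\hat y\|^2-\frac Ln\sum_i\|z_i-\hat y\|^2-G\delta.
\end{aligned}
$$

The first inequality uses Assumption 1. The second uses the $L$-strong convexity of $f+L\|\cdot-\hat y\|^2$, which is minimized at $p$.

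By (15) and Lemma 4, $L\|p-\hat y\|_K^2\lesssim\mathcal B$. Hence $\|\nabla\varphi(\hat y)\|_K^2\lesssim L\mathcal B$.

The relation $z=by+(1-b)x$ with $b\le1/2$ gives

$$\|\bar x-\hat y\|_K\le\|x-\hat y\|_K\le2\|z-\hat y\|_K+\|y-\hat y\|_K\lesssim\sqrt{\mathcal B/L}.$$

Since $\nabla\varphi$ is $6L$-Lipschitz, both $\|\nabla\varphi(\bar x)\|_K^2$ and $\|\nabla\varphi(x)\|_K^2$ are $\lesssim L\mathcal B$. Finally, $\|\cdot\|_T^2\le2\|\cdot\|_K^2$. This proves Theorem 1. ∎

## C Proofs of Theorems 2 and 3

Throughout this appendix, (2) holds. We use Appendix A, but not the auxiliary notation of Appendix B.

### C.1 Step 1: the hard function

Let $J\ge2$ be even and $1\le N\le J$. For $x\in\mathbb R^{N\times J}$, write $v_{j,r}=\sqrt J\,x_{j,r}$.

Let $\psi(t)=3u^2-2u^3$, where $u$ is $2t-1$ clipped to $[0,1]$. Thus $\psi$ is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Its derivative takes values in $[0,3]$ and is $24$-Lipschitz. Define

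$$\tau_0=1,\qquad\tau_j=\frac1J\sum_{r=1}^J\psi(v_{j,r}),\qquad P_j=\max_{1\le r\le J}\Bigl(4\tau_{j-1}-2-\frac rJ-v_{j,r}\Bigr)_+,$$

$$F(x)=\|(P_1,\dots,P_N)\|-4\sum_{j=1}^N\tau_j.$$

Give coordinate $(j,r)$ the *level* $(j-1)J/2+\min\{r,J/2\}$. The top level is $M=NJ/2$. Call the coordinate *large* if $|v_{j,r}|>1/(3J)$.

**Lemma 7.** The function $F$ has the following properties.

1. It is $96$-weakly convex and $13\sqrt J$-Lipschitz, and $F(0)-\inf F\le6N$.
2. There is a subgradient selection $F'$ such that, if $F'(x)$ is nonzero at level $\ell\ge2$, then $x$ has a large coordinate of level at least $\ell-1$.
3. If $x$ vanishes at level $M$ and $y$ minimizes $F+96\|\cdot-x\|^2$, then $192\|y-x\|\ge1$.

*Proof.* The function $F$ is the maximum of

$$\sum_{j=1}^N\pi_j\Bigl(4\tau_{j-1}-2-\frac{r_j}J-v_{j,r_j}\Bigr)-4\sum_{j=1}^N\tau_j\tag{16}$$

over indices $r_j$ and vectors $\pi\ge0$ with $\|\pi\|\le1$. With $\pi_{N+1}=0$, each piece is an affine function minus $4\sum_j(1-\pi_{j+1})\tau_j$. Its gradient is $96$-Lipschitz and has norm at most $\sqrt J+12\sqrt N$. Also $F(0)\le2$ and $F\ge-4N$. This proves property 1.

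Let $F'(x)$ be the gradient of the active piece with $\pi=P/\|P\|$ and the smallest maximizing indices $r_j$. Take $\pi=0$ if $P=0$.

Suppose $F'(x)_{j,r}\ne0$ at level $\ell\ge2$. If $(j,r)$ is large, we are done. Otherwise $\psi'(v_{j,r})=0$, so $P_j>0$ and $r=r_j$. There are two cases.

- If $r>1$, maximality gives $v_{j,r-1}\ge v_{j,r}+1/J\ge2/(3J)$. Hence $(j,r-1)$ is large.
- If $r=1$, then $j\ge2$, and $P_j>0$ forces $\tau_{j-1}>1/2$. More than half of the coordinates in block $j-1$ are then large, and one of them has level $\ell-1$.

This proves property 2.

For property 3, first suppose $P(y)=0$. Induction on $j$ gives $v_{j,r}\ge1$ at $y$ for all $j,r$. Hence $\|y-x\|^2\ge1/2$.

Otherwise, put $\pi=P(y)/\|P(y)\|$ and move from $y$ in the unit direction with entries $\pi_j/\sqrt J$. Every $v_{j,r}$ increases at rate $\pi_j$, so every $\dot\tau_j\ge0$. The directional derivative of $F$ is

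$$\sum_j\pi_j(4\dot\tau_{j-1}-\pi_j)-4\sum_j\dot\tau_j\le-1.$$

Optimality of $y$ now gives $192\|y-x\|\ge1$. ∎

### C.2 Step 2: counting successful samples

Let $p=G^2/(G^2+\sigma^2)$. For a parameter $\theta\ge p$, set

$$\varepsilon^4=\frac{L\Delta G^2}{3\cdot10^6\,\theta T},\qquad J=2\Bigl\lfloor\frac{G^2}{338\varepsilon^2}\Bigr\rfloor,\qquad N=\Bigl\lfloor\frac{L\Delta}{576\varepsilon^2}\Bigr\rfloor.$$

By (2), $\theta T\ge n^2G^2/(L\Delta)\ge n^2$. It follows that $1\le N\le J/2$ and

$$M\ge\frac{L\Delta G^2}{10^6\varepsilon^4}\ge3\theta T.$$

Give every agent the objective

$$f(x)=\frac{96\varepsilon^2}{L}\,F\Bigl(\frac{Lx}{96\varepsilon}\Bigr).$$

By Lemma 7, Assumptions 1 and 4 hold, and $\|\nabla\varphi(x)\|\ge\varepsilon$ whenever $x$ vanishes at level $M$. After this scaling, a coordinate is large when its absolute value exceeds $32\varepsilon/(LJ^{3/2})$.

Each oracle call succeeds independently with probability $p$. On success it returns the selected subgradient divided by $p$, and otherwise it returns zero. Its variance is at most $G^2(1/p-1)=\sigma^2$.

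We say that a method has *reach* $R(\cdot)$ on this instance if the following holds. Every large coordinate of a query at iteration $k<T$ was nonzero in a sample drawn at some iteration $k'<k$, within distance $R(k-k')$.

**Lemma 8.** Suppose a zero-respecting method has reach $R$ on this instance, and

$$p\sum_{t\ge1}\min\{n,\,2R(t)+1\}\,e^{-\theta t}\le e^{-1}.\tag{17}$$

Then its output satisfies

$$\mathbb E\|\nabla\varphi(x)\|^2\ge\frac{\varepsilon^2}2\gtrsim\sqrt{\frac{L\Delta G^2}{\theta T}}.$$

*Proof.* Suppose some sample is nonzero at level $M$. Apply property 2 of Lemma 7 and the definition of reach $M-1$ times. This produces successful calls $(i_1,k_1),\dots,(i_M,k_M)$ with

$$k_1<\dots<k_M<T,\qquad\operatorname{dist}(i_l,i_{l+1})\le R(k_{l+1}-k_l).$$

A fixed list of this kind consists of successes with probability $p^M$. There are at most $nT$ choices for its first entry. The time gaps $t_l$ sum to at most $T$, so $1\le e^{\theta T}\prod_le^{-\theta t_l}$. By (17), the probability that such a list exists is at most

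$$npT\,e^{\theta T}e^{-(M-1)}\le e^{2\theta T-M+1}\le\frac12.$$

Here we used $npT\le(\theta T)^2\le e^{\theta T}$. On the complementary event, the output vanishes at level $M$. ∎

We will use the elementary bounds

$$\sum_{t\ge1}e^{-\theta t}\le\theta^{-1},\qquad\sum_{t\ge1}te^{-\theta t}\le\theta^{-2},\qquad\sum_{t\ge1}\sqrt t\,e^{-\theta t}\le\theta^{-3/2}.\tag{18}$$

The last one follows from the first two by Cauchy–Schwarz.

### C.3 Proof of Theorem 3

Every zero-respecting method has reach $R(t)=2t$. By (18), the left side of (17) is at most $\min\{np/\theta,\,5p/\theta^2\}$. Thus (17) holds with $\theta=\min\{3np,\,4\sqrt p\}\ge p$. Since

$$\frac{G^2}{\theta}\gtrsim\frac{G^2+\sigma^2}{n}+G\sqrt{G^2+\sigma^2}\gtrsim V_*,$$

Lemma 8 proves the theorem. ∎

### C.4 Step 3: propagation in DPA

**Lemma 9.** For all $\beta_1,\beta_2\in(0,1)$ and all schedules, $z_i^k$ is a linear combination of earlier samples. The coefficient of $g_{i'}^{k-t}$ has absolute value at most

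$$C\eta\,(t/s)^{3/2}\exp\bigl(-c\operatorname{dist}(i,i')\sqrt{s/t}\bigr).$$

*Proof.* Let $Q_l(\lambda)$ be the coefficient of $q^l$ in $\lambda q\Pi/D_\lambda$. It is a polynomial in $\lambda$, and (4) gives

$$Y_k=-\eta\sum_{l=1}^k\Gamma_{k-l}Q_l(W).$$

Unrolling the $X$-update shows that $\Gamma_{k-t}$ enters $Z_k$ through a matrix $-\eta Q(W)$. Here $Q$ is a combination of polynomials $\lambda^jQ_l(\lambda)$ with $j,l\le t$. Its weights are nonnegative and sum to at most one.

Put $\varrho=1/(2t)$ and $\vartheta=\sqrt{s\varrho}/128$. For real $\omega$, let $\lambda=\lambda(\omega)$ and $\lambda'=\lambda(\omega\pm\mathrm i\vartheta)$. Since $|\sin\omega|\le\sqrt{3\mu}$,

$$|\lambda'-\lambda|\le\vartheta^2+2\vartheta\sqrt\mu\le\frac{\sqrt{s\mu\varrho}+s\varrho}{64}.$$

The polynomial $D_\lambda$ is affine in $\lambda$. Lemma 1 therefore gives $|D_{\lambda'}(q)|\ge\Omega s\varrho/32$ throughout the disc $|q|^2\le1-\varrho$. On that disc, $|\lambda'q\Pi/D_{\lambda'}|\lesssim t/s$. Cauchy's estimate yields $|Q_l(\lambda')|\lesssim t/s$ for $l\le t$. Also $|\lambda'|^j\le(\cosh\vartheta)^t\lesssim1$ for $j\le t$. Thus $|Q(\lambda')|\lesssim t/s$.

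Shifting the contour by $\pm\mathrm i\vartheta$ shows that the Fourier coefficient of index $l$ of $Q(\lambda(\omega))$ has absolute value at most $C(t/s)e^{-\vartheta|l|}$. The entry $Q(W)_{i'i}$ is the sum of these coefficients over $l\equiv i-i'\pmod n$. Its absolute value is therefore at most $C(t/s)\vartheta^{-1}e^{-\vartheta\operatorname{dist}(i,i')}$, as claimed. ∎

### C.5 Proof of Theorem 2(a)

For a large absolute constant $C_1\ge1$, put

$$R(t)=C_1\sqrt{t/s}\,\log T,\qquad\theta=\Bigl(\frac{9C_1p\log T}{\sqrt s}\Bigr)^{2/3}\ge p.$$

Condition (17) follows from (18) and $2R+1\le3R$. Moreover,

$$\frac{G^2}{\theta}\gtrsim\frac{s^{1/3}G^{2/3}\sigma^{4/3}}{(\log T)^{2/3}}.$$

If $\theta>1$, Theorem 3 already implies the claim. By (3), the same is true if $s<1/n$. We may therefore assume $\theta\le1$ and $s\ge1/n$. It remains to show that DPA has reach $R$.

By (2), each of $n$, $1/p$, $1/s$ and $G^2/(L\Delta)$ is at most $T$. There are at most $nT$ samples, each of norm at most $G/p$. By Lemma 9 and $\eta\le1/L$, the samples beyond reach contribute at most

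$$C\,nT\,\frac Gp\,\eta\,(T/s)^{3/2}\,T^{-cC_1}\lesssim\frac GL\,T^{6-cC_1}$$

to any coordinate of a query. On the other hand, the threshold for a large coordinate is

$$\frac{32\varepsilon}{LJ^{3/2}}\gtrsim\frac GL\Bigl(\frac\varepsilon G\Bigr)^4\gtrsim\frac GL\,T^{-2}.$$

The constants hidden in these two displays do not depend on $C_1$, and $T\ge16$. For sufficiently large $C_1$, samples beyond reach therefore cannot make a coordinate large on their own. Thus DPA has reach $R$, and Lemma 8 applies to every $\bar x_k$ with $k\le T$. ∎

### C.6 Proof of Theorem 2(b)

We first examine the slowest nonconstant mode.

**Lemma 10.** Suppose $\beta_2s^2\ge4\rho$, and let $\lambda=1-\rho$. The coefficients of $\lambda q\Pi/D_\lambda$ are nonnegative. Their sum through degree $k$ is at least $(\lambda/\rho)(1-\lambda^k)$.

*Proof.* Write $D_\lambda=(1-r_1q)(1-r_2q)$. The numbers $1-r_1$ and $1-r_2$ solve

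$$(\rho-u)(\beta_2-u)+\lambda\beta_1\beta_2u=0.$$

Their sum is at least $s\beta_2$ and their product is $\rho\beta_2$, so they are real and positive. The equation then places them in $(\rho,\beta_2)$. Hence $1-\beta_2<r_1,r_2<\lambda$. Both $\Pi/(1-r_1q)$ and $1/(1-r_2q)$ therefore have nonnegative coefficients.

Write the sum through degree $k$ as $(\lambda/\rho)(1-d_k)$. The generating function of $d_k$ is $(\Pi-\lambda\beta_1\beta_2q)/D_\lambda$. Thus $d_0=1$, $d_1=\lambda$, and

$$d_{k+1}=r_1d_k+r_2^k(\lambda-r_1).$$

Induction gives $d_k\le\lambda^k$. ∎

Now set

$$\varepsilon^4=\frac{bsL\Delta G^2}{72\rho T}.$$

By (2), $\varepsilon^2\le L\Delta/4\le G^2/4$. We use two facts about the network average. By (6), all coefficients of $H_1$ lie in $[0,1]$. Also, $\bar x_k$ and $\bar z_k$ are convex combinations of $\bar y_0,\dots,\bar y_k$.

**Case 1: $\tilde\eta\le\Delta/(2\varepsilon^2T)$.** Take $f_i(u)=(\Delta-\varepsilon u)_+$ on $\mathbb R$. For $k\le T$,

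$$0\le\bar x_k\le\tilde\eta\varepsilon T\le\frac{\Delta}{2\varepsilon}.$$

At such a point, $\operatorname{prox}(\bar x_k)=\bar x_k+\varepsilon/(2L)$. Hence $|\nabla\varphi(\bar x_k)|=\varepsilon$.

**Case 2: $\tilde\eta>\Delta/(2\varepsilon^2T)$.** Let $c_i=(\cos(2\pi i/n),\sin(2\pi i/n))$. On $\mathbb R\times\mathbb R^2$, take

$$f_i(u,t)=-\frac G2\langle c_i,t\rangle+\max\Bigl\{\frac{\varepsilon^2}L-\varepsilon u,\ \frac G4\|t\|\Bigr\}.$$

These functions are convex and $G$-Lipschitz. The linear terms average to zero, so $f(0)-\inf f=\varepsilon^2/L\le\Delta$. The oracle is exact. It selects the first branch at ties and uses the subgradient $0$ for $\|t\|$ at $t=0$.

By symmetry, the agents share their $u$-coordinates, which are nonnegative. In each sequence, the $t$-coordinate of agent $i$ is a common scalar times $c_i$. Denote these scalars by $y_k,x_k,z_k$. They follow the mode $\lambda=1-\rho\ge3/4$.

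As long as $z_k\ge0$, the scalar subgradient is $-G/2$ or $-G/4$. Lemma 10 and induction therefore give $x_k,y_k\ge0$ and

$$z_k\ge by_k\ge\frac{b\eta G\lambda}{4\rho}(1-\lambda^k).$$

For $k\ge1/\rho$, this is at least $b\eta G/(9\rho)$. Consequently,

$$\frac G4z_k\ge\frac{bs\tilde\eta G^2}{36\rho}>\frac{\varepsilon^2}L.$$

From then on, the second branch is active at every query, and the $u$-coordinate receives no subgradient. It therefore receives one in at most $2/\rho$ iterations. It follows that $\bar x_k=(u,0)$ with

$$0\le u\le\frac{2\tilde\eta\varepsilon}{\rho}\le\frac{\varepsilon}{2L}.$$

The proximal point of $(u,0)$ is $(u+\varepsilon/(2L),0)$, so again $\|\nabla\varphi(\bar x_k)\|=\varepsilon$.

In both cases, the squared gradient norm equals $\varepsilon^2$ for every $k\le T$. Since $\rho\le14/n^2$, we have $\varepsilon^2\gtrsim\sqrt{L\Delta\,bsn^2G^2/T}$. This proves Theorem 2(b). ∎
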